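# The optimal bias exponent for noisy reversible jump MCMC with bounded importance weights drawn at the proposed state

Claude

*Autonomous unpublished manuscript*

## Abstract

Noisy reversible jump Markov chain Monte Carlo compares Gibbs random fields by averaging $N$ importance weights, simulated at the proposed state, inside the acceptance ratio. Bouranis, Friel and Maire bound the resulting error by $O(N^{-1/2})$. We determine how far this can be improved by any acceptance rule that uses the same draws and has no other access to the normalising constants.

Assume that the draws are exact and independent, the weights lie in a known interval $[1/b,b]$, and the ideal chain is uniformly ergodic. We identify an exponent $\Lambda(b)>0$ with two properties. For every $\lambda<\Lambda(b)$ and all large $N$, a correction of size $O(N^{-1/2})$ to the acceptance probability reduces the stationary bias to $O(e^{-\lambda N})$. Conversely, on an explicit family of two-model problems, any rule that somewhere accepts more often than the exchange algorithm, by a fixed margin, has worst-case bias at least $e^{-\Lambda(b)N-o(N)}$.

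For $b\le 9$ we prove that $e^{-\Lambda(b)}=\{(\sqrt b-1)/(\sqrt b+1)\}^2$. For larger $b$, the exponent is the value of a polynomial extremal problem, which we evaluate to within a factor of $2.8$.

## 1. Introduction

A Gibbs random field (GRF) on a finite set $\mathcal Y$ has likelihood
$$f(y\mid\theta)=\frac{\exp\{\theta^\top s(y)\}}{Z(\theta)},$$
where $Z(\theta)$ is usually too expensive to compute. Reversible jump MCMC (RJMCMC; Green, 1995) cannot be applied directly to a choice between such models, because each acceptance probability contains a ratio of these constants.

The exchange algorithm (Murray et al., 2006) and its reversible jump version (Caimo and Friel, 2013) replace the ratio by one importance weight, simulated at the proposed state. They preserve the posterior but reject more often than the ideal chain. Following Alquier et al. (2016), Bouranis et al. (2018) average $N$ weights, which gives their importance sampling estimator (ISE). Acceptance improves, but the posterior is no longer invariant. Their Theorem 5 bounds the error by $O(N^{-1/2})$. In one of their experiments, five draws move an estimated Bayes factor from about 13 to about 46, and they recommend a telescopic product estimator (TPE) instead.

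This paper asks how much of that bias is forced by the draws and how much is due to averaging them. We allow the acceptance probability to be any function of the simulated statistics. The contributions are as follows.

We first show that some bias is forced. No rule with a fixed number of draws at the proposed state can satisfy detailed balance for all fields and accept more often than the exchange algorithm. For weights in $[1/b,b]$, a family of two-model problems makes this quantitative: a fixed gain in acceptance costs a worst-case bias of at least $e^{-\Lambda(b)N-o(N)}$.

We then attain every exponent below $\Lambda(b)$, for all problems with such weights and a uniformly ergodic ideal chain. The rule differs from the ISE rule by $O(N^{-1/2})$, and its acceptance probabilities approach the ideal ones at the best possible order. A small fixed gain over exchange and the largest possible gain therefore have the same bias exponent. For example, with weights in $[1/4,4]$ the optimal bias is $9^{-N+o(N)}$.

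The closest earlier work is Andrieu et al. (2018). They note that plain averaging breaks detailed balance, and restore it by also simulating at the current state. Our lower bound shows that no change of the acceptance formula alone could have achieved this. Kennedy and Kuti (1985) gave an exact rule that is affine in a bounded unbiased estimate of the ratio. The penalty method (Ceperley and Dewing, 1999) is exact for Gaussian errors of known variance in the log ratio, and Nicholls et al. (2012) obtain polynomial error rates for approximate versions of it. General perturbation theory, such as Medina-Aguayo et al. (2016) and, for Gibbs samplers, Lin et al. (2026), bounds the bias of a given approximation.

The existence of some exponential rate is to be expected. For instance, one can truncate the Bernoulli factory of Nacu and Peres (2005) for an analytic acceptance function such as Barker's; see Vats et al. (2022) for factories in MCMC. What is new here is the optimal exponent, with its lower bound, and its attainment together with the optimal order of acceptance error. For $b\le9$, this exponent is at least twice what any bound on a truncation probability could give.

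The bias lower bounds concern rules that draw afresh at the proposed state. They do not cover algorithms that simulate elsewhere or carry draws between iterations.

Section 2 fixes the setting, and Section 3 introduces the acceptance rules and the example. Section 4 defines and evaluates the exponent. Section 5 states the main results, and Section 6 treats network models whose weights have a very large range. Section 7 concludes. Proofs are in the Appendix.

## 2. Preliminaries

### 2.1 Reversible jump MCMC for Gibbs random fields

Write $x=(m,\theta)\in\mathcal X$ for a model and its parameter. Put $q_x(y)=\exp\{\theta^\top s_m(y)\}$, $Z(x)=\sum_y q_x(y)$ and $f_x=q_x/Z(x)$. Let $p(x)>0$ be the prior density and $\pi$ the posterior. A model without free parameters is a point of unit reference mass. The proposal density $\upsilon(x,x')$ is positive exactly when $\upsilon(x',x)$ is.

The ideal kernel $\mathcal P$ accepts with probability $\alpha=\min(1,\rho)$, where
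$$\rho(x,x')=c\,r,\qquad c=\frac{q_{x'}(y)p(x')\upsilon(x',x)}{q_x(y)p(x)\upsilon(x,x')},\qquad r=\frac{Z(x)}{Z(x')}.$$
Only $c$ is computable. Reversing the move replaces $(c,r)$ by $(1/c,1/r)$. If $y'\sim f_{x'}$, the weight $w=q_x(y')/q_{x'}(y')$ has mean $r$. All auxiliary draws in this paper are exact and independent.

With $\|\cdot\|$ denoting total variation distance, we use two assumptions.

**(A1)** There are $Q<\infty$ and $\xi<1$ such that $\sup_x\|\mathcal P^n(x,\cdot)-\pi\|\le Q\xi^n$ for all $n$.

**(A2)** All weights lie in $I=[1/b,b]$, for a known $b>1$.

Both hold in the bounded-parameter setting of Bouranis et al. (2018, Section 5), with $b=\max_{m,m'} K_mK_{m'}$ in their notation.

### 2.2 Acceptance error and stationary bias

Let $\hat{\mathcal P}$ use the same proposals, with mean acceptance probability $\hat\alpha$. We distinguish its acceptance error from its failure of detailed balance:
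$$\delta=\sup_{x,x'}|\hat\alpha(x,x')-\alpha(x,x')|,\qquad \varepsilon=\sup_{x,x'}|\hat\alpha(x,x')-\rho(x,x')\hat\alpha(x',x)|.$$
The suprema are over pairs that can be proposed. By a standard contraction argument, $\delta$ controls stability and $\varepsilon$ controls the bias.

**Lemma 1.** *Assume (A1), and choose $n_0\ge1$ with $Q\xi^{n_0}\le1/8$. If $\delta\le1/(8n_0)$, then $\hat{\mathcal P}$ has a unique invariant distribution $\hat\pi$, and*
$$\|\hat\pi-\pi\|\le2n_0\varepsilon,\qquad \sup_x\|\hat{\mathcal P}^n(x,\cdot)-\pi\|\le2^{-\lfloor n/n_0\rfloor}+2n_0\varepsilon .$$

## 3. Acceptance rules under likelihood intractability

An *$N$-draw rule* simulates $y'_1,\dots,y'_N\sim f_{x'}$ and accepts with a probability that is a measurable function of their sufficient statistics. This function may depend on $x$, $x'$, $b$, the observed statistics, the prior and the proposal. It may not depend on the *multiplicities*, that is, the numbers of configurations having each value of the statistics. This restriction expresses intractability, since the multiplicities determine $Z$.

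The exchange rule is $\min(1,cw_1)$. The ISE rule is $\min(1,c\bar w)$, where $\bar w$ is the mean weight.

### 3.1 Exact rules

Under exact detailed balance, further draws at the proposed state are of no use. This does not require (A2).

**Proposition 2.** *Fix $x,x'$ and the set of values of the statistics. If an $N$-draw rule satisfies detailed balance between $x$ and $x'$ for every choice of positive multiplicities, then*
$$\hat\alpha(x,x')\le\mathbb E\min(1,cw_1).$$

### 3.2 A two-model example

Let $s(y)\in\{-1,1\}$, with observed value $1$. Compare two fully specified models,
$$q_{x_1}(y)=1,\qquad q_{x_2}(y)=b^{s(y)}.$$
Give $x_2$ prior odds $1/b$, so that $c=1$, and propose each model with probability $1/2$. Varying the multiplicities gives a family of problems, denoted by $\mathcal E_b$. The ratio $r=Z(x_1)/Z(x_2)$ ranges over a dense subset of $I$. Every member satisfies (A2), and satisfies (A1) with $Q=1$ and $\xi=1/2$.

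In either direction, each weight equals $b$ or $1/b$. The forward and reverse acceptance probabilities of any $N$-draw rule are therefore $A(r)$ and $B(1/r)$, where $A$ and $B$ are polynomials of the form
$$\sum_{j=0}^N a_j\binom Nj\Big(\frac{r-1/b}{b-1/b}\Big)^{j}\Big(\frac{b-r}{b-1/b}\Big)^{N-j},\qquad 0\le a_j\le1. \tag{1}$$
For the exchange rule, $A_{\rm ex}(r)=(1+r)/(1+b)$. Define the *gain* and the *worst-case bias* of a rule by
$$\Gamma=\sup_{r\in I}\{A(r)-A_{\rm ex}(r)\},\qquad \Delta=\sup_{\mathcal E_b}\|\hat\pi-\pi\|,$$
where $\hat\pi$ is any invariant distribution. Here $\|\hat\pi-\pi\|$ is simply the error in a posterior model probability. The ideal chain has gain $(b-1)/(b+1)$.

### 3.3 Polynomial rules

For a polynomial $P(r)=\sum_{j=0}^Np_jr^j$, put
$$P^\sharp(w_1,\dots,w_N)=\sum_{j=0}^Np_j\binom Nj^{-1}e_j(w_1,\dots,w_N),$$
where $e_j$ is the $j$th elementary symmetric polynomial. This is the usual symmetric unbiased estimator of $P(r)$ (Halmos, 1946). Our rules take the following form, with polynomials $P_c$ supplied by Theorem 6.

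> **Algorithm 1. One iteration of noisy RJMCMC with a polynomial rule**
>
> 1. From state $x$, propose $x'\sim\upsilon(x,\cdot)$ and compute $c$.
> 2. Draw $y'_1,\dots,y'_N\sim f_{x'}$ and compute their weights.
> 3. Obtain $e_0,\dots,e_N$ by expanding $\prod_i(1+tw_i)$.
> 4. Move to $x'$ with probability $P_c^\sharp(w_1,\dots,w_N)$. Otherwise stay at $x$.

The mean acceptance probability is $P_c(r)$, whatever the distribution of the weights. Step 3 takes $O(N^2)$ arithmetic operations.

## 4. The bias exponent

For complex $z$, and $z\ne0$ in the second formula, define
$$\omega(z)=\frac{|z-1/b|+|z-b|}{b-1/b},\qquad \Omega(z)=\max\{\omega(z),\omega(1/z)\}.$$
Every polynomial of the form (1) is bounded in modulus by $\omega^N$. Let $\mathbb T$ be the unit circle, and let $\|\cdot\|_F$ denote the supremum norm on a set $F$.

Call a Laurent polynomial $K$ *admissible of order* $n>0$ if $\|K\|_{\mathbb T}=1$ and $|K(z)|\le\Omega(z)^n$ for all $z\neq0$. Set
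$$\Lambda(b)=\sup\Big\{-\frac1n\log\|K\|_I:\ n>0,\ K\text{ admissible of order }n\Big\}. \tag{2}$$

The motivation comes from the example, where the failure of detailed balance is the Laurent polynomial
$$E(z)=A(z)-zB(1/z). \tag{3}$$
Small bias makes $E$ small on $I$. A gain over exchange keeps it from being small on $\mathbb T$. Its growth is limited because acceptance probabilities lie in $[0,1]$.

**Proposition 3.** *Let $\beta=\beta(b)=\log\{(\sqrt b+1)/(\sqrt b-1)\}$. For every $b>1$,*
$$2\beta\min\{1,\beta/\log2\}\le\Lambda(b)\le2\beta\min\{1,4\beta\}.$$
*In particular, $\Lambda(b)=2\beta$ when $b\le9$.*

For $b>9$, the bounds differ by a factor of at most $4\log2<2.8$. As $b\to\infty$, the exponent has order $1/b$.

## 5. Theoretical limits for noisy reversible jump MCMC

We begin with the lower bound. Its first part holds at every sample size.

**Theorem 4.** *Fix $b>1$ and consider the family $\mathcal E_b$.*

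*(i) Every $N$-draw rule satisfies*
$$\Delta\ge\frac{\Gamma}{24b^2\sqrt N}\left(\frac{\sqrt b-1}{\sqrt b+1}\right)^{2N}.$$

*(ii) Every sequence of $N$-draw rules with gains $\Gamma_N\ge e^{-o(N)}$ satisfies*
$$\Delta_N\ge e^{-\Lambda(b)N-o(N)}.$$

Part (ii) covers every sequence of rules whose acceptance probabilities converge to the ideal ones on $\mathcal E_b$.

The obstruction persists when the jump changes dimension. Give the second model a free parameter, with unnormalised likelihood $e^{\theta s(y)}$ and a uniform prior on $[\log b_0,\log b]$, where $1<b_0<b$. Propose births with density proportional to $e^\theta$, and choose the prior odds so that $c=1$ for every birth. Let $\Gamma_\theta$ be the gain for a birth at $\theta$.

**Corollary 5.** *In this example, suppose that jumps use an $N$-draw rule and that within-model moves preserve the posterior. Then the worst-case bias is at least*
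$$C^{-1}N^{-5/2}e^{-2\beta(b_0)N}\int\Gamma_\theta\,d\theta,$$
*where $C$ depends only on $b_0$ and $b$.*

The next theorem matches Theorem 4(ii) for every $b$.

**Theorem 6.** *Fix $b>1$ and $0<\lambda<\Lambda(b)$. There are constants $C$ and $N_0$, depending only on $b$ and $\lambda$, with the following property. For each $N\ge N_0$ there are real polynomials $P_c$, $c>0$, of degree at most $N$, such that for all $w\in I^N$ and $r\in I$,*
$$0\le P_c^\sharp(w)\le1,\qquad |P_c^\sharp(w)-\min(1,c\bar w)|\le CN^{-1/2}, \tag{4}$$
$$|P_c(r)-cr\,P_{1/c}(1/r)|\le Ce^{-\lambda N}. \tag{5}$$
*Under (A2), Algorithm 1 therefore has $\delta\le CN^{-1/2}$ and $\varepsilon\le Ce^{-\lambda N}$. If (A1) also holds and $\sqrt N\ge8n_0C$, then for all $n$,*
$$\sup_x\|\hat{\mathcal P}^n(x,\cdot)-\pi\|\le2^{-\lfloor n/n_0\rfloor}+2n_0Ce^{-\lambda N}.$$

Only the independence, range and mean of the weights enter this theorem. It therefore applies to any Metropolis–Hastings algorithm with such estimates of its ratio.

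Unlike the stationary bias, the acceptance error cannot be improved in order. This remains true for the TPE, and for adaptive choices of where to simulate.

**Proposition 7.** *In $\mathcal E_b$, allow a rule to make at most $N$ draws from distributions proportional to $e^{\theta s(y)}$, at adaptively chosen real values of $\theta$. Then $\sup_{\mathcal E_b}\delta\ge C^{-1}N^{-1/2}$, where $C$ depends only on $b$.*

Finally, we compare Theorem 6 with exact schemes that use a random number of draws.

**Proposition 8.** *Suppose that a rule uses an almost surely finite number $T$ of draws at the proposed state, satisfies detailed balance throughout $\mathcal E_b$, and has positive gain. Then for no $\beta'>\beta$ does $\Pr(T>N)=O(e^{-\beta'N})$ hold uniformly over $\mathcal E_b$ and both directions.*

Bounding the bias of a truncated exact scheme by its truncation probability thus gives an exponent of at most $\beta$. For $b\le9$, the optimum is $2\beta$.

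## 6. Application to exponential random graph models

For network models, the range of the weights is set by extreme graphs and can be enormous. The construction can instead be restricted to a window containing most simulated graphs.

Choose any $b>1$. For a proposed pair, put $\hat\rho(y')=c\,q_x(y')/q_{x'}(y')$ and $W=\{y':\hat\rho(y')\in I\}$. The set $W$ is the same in both directions. Make $2N+1$ draws from $f_{x'}$ and proceed as follows.

- If the first draw is outside $W$, accept with probability $\min\{1,\hat\rho(y'_1)\}$.
- Otherwise take the first $N$ remaining draws that lie in $W$, and accept with probability $P_1^\sharp$ evaluated at their values of $\hat\rho$. Reject if there are fewer than $N$ such draws.

**Corollary 9.** *Suppose that $f_{x'}(W)\ge1-\eta$ for all ordered pairs that can be proposed, where $\eta<1/4$. With $\lambda$, $C$ and $N\ge N_0$ as in Theorem 6, this rule satisfies*
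$$\delta\le\eta+CN^{-1/2}+(4\eta)^N,\qquad \varepsilon\le Ce^{-\lambda N}+(4\eta)^N.$$

Assumption (A2) is not needed, and these bounds involve the network only through $\eta$. Under (A1), if also $\eta<1/(8n_0)$, Lemma 1 gives exponentially small bias for large $N$. The window condition is a restriction on the size of the proposed moves.

## 7. Discussion

For bounded weights, the $N^{-1/2}$ rate of Bouranis et al. (2018) is optimal as a bound on acceptance error. As a bound on stationary bias, it can be replaced by an exponential rate without changing the simulations. Among rules that draw afresh at the proposed state and approach the ideal acceptance probabilities, the best worst-case exponent is $\Lambda(b)$.

Theorem 6 is asymptotic for fixed $b$. We have not optimised its constants or tested the rules numerically, and we do not claim that they are faster in practice than exact methods that also simulate at the current state. A closed form for $\Lambda(b)$ when $b>9$ remains open. Proposition 3 shows that the formula $2\beta$ cannot hold for all $b$.

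## Appendix A. Proofs

Constants denoted by $C$ may change between occurrences. They never depend on $N$, $c$ or the multiplicities.

### A.1 Auxiliary results

We use two classical results (Walsh, 1969, Chapter IV; Ransford, 1995, Sections 5.5 and 6.3). Let $F\subset\mathbb C$ be compact and connected, with more than one point and connected complement. Let $g_F$ be the Green function of its complement, with pole at infinity.

**(F1)** A polynomial $P$ of degree at most $k$ satisfies $|P(z)|\le\|P\|_Fe^{kg_F(z)}$.

**(F2)** For each open $O\supset F$ there are $C<\infty$, $\vartheta<1$ and linear interpolation operators $L_k$, with values in the polynomials of degree at most $k$, such that $\|f-L_kf\|_F\le C\vartheta^k\|f\|_O$ for all bounded holomorphic $f$ on $O$.

The Green function for $I$ is $g=\operatorname{arccosh}\omega$. Put $\tilde g(z)=g(z)+g(1/z)$. The triangle inequality gives
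$$|z|\le b\,\omega(z),\qquad \omega(v)\le\omega(z)+\frac{2|v-z|}{b-1/b}. \tag{6}$$
For $|z|\le1$ it also gives $\omega(z)\le(b+1)/(b-1)=\cosh\beta$. Hence
$$g\le\beta\ \text{ on the closed unit disc},\qquad \tilde g\le2\beta\ \text{ on }\mathbb T. \tag{7}$$

The function $g(z)-g(1/z)$ is harmonic on $\{|z|>1\}\setminus I$, vanishes on its finite boundary, and tends to $+\infty$ at infinity. It is therefore nonnegative there. Thus $\Omega(z)=\omega(z)$ for $|z|\ge1$, and $\Omega(z)=\omega(1/z)$ for $|z|\le1$.

If a Laurent polynomial $K$ has exponents in $[-n,n]$, then $\log|K|-n\tilde g$ is subharmonic off $I\cup\{0\}$ and bounded above near $0$ and $\infty$. By the maximum principle,
$$|K(z)|\le\|K\|_I\,e^{n\tilde g(z)}. \tag{8}$$
Any bound $|K|\le C\Omega^n$ forces the exponents to lie in $[-n,n]$.

**Lemma 10.** *Let $n\to\infty$ along a sequence. Suppose that Laurent polynomials $K_n$ satisfy $\|K_n\|_{\mathbb T}=1$, $|K_n|\le e^{o(n)}\Omega^n$ uniformly, and $\|K_n\|_I\le e^{-an}$ for some fixed $a>0$. Then $K_n$ is admissible of order $n+o(n)$.*

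*Proof.* Where $\Omega\le\cosh(a/2)$ we have $\tilde g\le a$, so (8) gives $|K_n|\le1$. Elsewhere $\Omega$ is bounded away from $1$, so the factor $e^{o(n)}$ is at most $\Omega^{o(n)}$. ∎

The next lemma turns bounds on a polynomial into bounds on its estimator. Its product inequality is a known device for symmetric polynomials of centred variables; see, for example, Roos (2015).

**Lemma 11.** *Fix $\gamma\in(0,1)$, $t\in(0,1]$ and $C_0$. Put $\kappa_0=(1-\gamma)t^2/(32b^2)$ and let $N\ge4/(1-\gamma)$. Suppose that $P$ has degree at most $N$, that $h:I\to[0,1]$, and that*
$$|P(z)-h(u)|\le C_0N^{-1/2}e^{\kappa_0N|z-u|^2}\qquad(u\in I,\ |z-u|\le t), \tag{9}$$
$$|P(z)|\le C_0e^{\kappa_0N}\omega(z)^{\gamma N+1}\qquad(z\in\mathbb C). \tag{10}$$
*Then $|P^\sharp(w)-h(\bar w)|\le C_1N^{-1/2}$ on $I^N$, where $C_1$ depends only on $b,\gamma,t,C_0$.*

*Proof.* Put $u=\bar w$ and $\sigma^2=(b-u)(u-1/b)\le b^2$. Averaging $(b-w_i)(w_i-1/b)\ge0$ gives $N^{-1}\sum_i(w_i-u)^2\le\sigma^2$. If $\sigma=0$, then $P^\sharp(w)=P(u)$ and (9) suffices.

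Otherwise put $\Psi(z)=1+|z-u|^2/\sigma^2$ and $\gamma'=(1+\gamma)/2$. By the Cauchy–Schwarz inequality,
$$\omega(z)^2\le\frac1{b-1/b}\left(\frac{|z-1/b|^2}{u-1/b}+\frac{|b-z|^2}{b-u}\right)=\Psi(z).$$
Using $\log(1+a)\ge a/2$ for $0\le a\le1$, we obtain
$$\Psi(z)^{\gamma'N/2}\ge\begin{cases}e^{N|z-u|^2/(8b^2)},&|z-u|\le t,\\ \omega(z)^{\gamma N+1}e^{2\kappa_0N},&|z-u|>t.\end{cases}$$
The second case uses $\gamma'N\ge\gamma N+1+(1-\gamma)N/4$. Together with (9) and (10), this gives
$$|P(z)-h(u)|\le CN^{-1/2}\Psi(z)^{\gamma'N/2}\qquad(z\in\mathbb C). \tag{11}$$

Now $P^\sharp$ is the unique symmetric function that is affine in each variable and equals $P$ on the diagonal. The map $P\mapsto P^\sharp$ therefore commutes with translations. Since $(N+1)\int_0^1s^j(1-s)^{N-j}ds=\binom Nj^{-1}$, comparing coefficients gives
$$P^\sharp(w)-h(u)=(N+1)\int_0^1\frac1{2\pi i}\oint_{|v|=R_s}\{P(u+v)-h(u)\}\prod_{i=1}^N\Big(1-s+s\frac{w_i-u}{v}\Big)\frac{dv}{v}\,ds$$
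for any radii $R_s>0$. Choose $R_s^2=\sigma^2s/(1-s)$.

Apply the arithmetic–geometric mean inequality to the squared moduli of the factors. As $\sum_i(w_i-u)=0$, the product has modulus at most
$$\{(1-s)^2+s^2\sigma^2/R_s^2\}^{N/2}=(1-s)^{N/2}.$$
Also $\Psi(u+v)=1/(1-s)$ on the contour. By (11),
$$|P^\sharp(w)-h(u)|\le CN^{-1/2}(N+1)\int_0^1(1-s)^{(1-\gamma')N/2}ds\le\frac{2C}{1-\gamma'}N^{-1/2}.\qquad∎$$

### A.2 Results of Sections 2–4

**Proof of Lemma 1.** Coupling the acceptance decisions gives $\|\hat{\mathcal P}(x,\cdot)-\mathcal P(x,\cdot)\|\le\delta$. Hence $\|\hat{\mathcal P}^{n_0}(x,\cdot)-\pi\|\le1/4$ for all $x$. So $\hat{\mathcal P}^{n_0}$ contracts total variation by a factor of $1/2$, which gives a unique $\hat\pi$ and geometric convergence to it.

For any measurable set $S$,
$$\pi\hat{\mathcal P}(S)-\pi(S)=\int_{S^c}\int_S\pi(x)\upsilon(x,x')\{\hat\alpha(x,x')-\rho(x,x')\hat\alpha(x',x)\}\,dx'\,dx.$$
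Thus $\|\pi\hat{\mathcal P}-\pi\|\le\varepsilon$, and $\|\hat\pi-\pi\|\le\frac12\|\hat\pi-\pi\|+n_0\varepsilon$. Both claims follow. ∎

**Proof of Proposition 2.** If the weight is constant, the exchange rule is ideal and the claim follows from detailed balance.

Otherwise, let $\mu_i$ be the multiplicity of the $i$th value of the statistics, multiplied by its value of $q_{x'}$. Let $w^{(i)}$ be its weight. Then $Z'=Z(x')=\sum_i\mu_i$ and $Z=Z(x)=\sum_iw^{(i)}\mu_i$ are non-proportional linear forms in $\mu$.

The two acceptance probabilities are $F_1(\mu)/Z'^N$ and $F_2(\mu)/Z^N$, where $F_1,F_2$ are homogeneous polynomials of degree $N$. Detailed balance reads
$$F_1Z^{N-1}=cF_2Z'^{\,N-1}.$$
It holds on a product of infinite sets, so it is a polynomial identity. By unique factorisation, $F_1=Z'^{\,N-1}\sum_i\ell_i\mu_i$ and $cF_2=Z^{N-1}\sum_i\ell_i\mu_i$ for some constants $\ell_i$.

Letting one multiplicity tend to infinity gives $\ell_i\le1$ and $\ell_i\le cw^{(i)}$. Hence $\hat\alpha(x,x')=\sum_i\ell_i\mu_i/Z'\le\mathbb E\min(1,cw_1)$. ∎

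**Proof of Proposition 3.** Let $K$ be admissible of order $n$. By (7) and (8), $1\le e^{2\beta n}\|K\|_I$. Thus $\Lambda(b)\le2\beta$.

On $\{\tilde g=4\beta\}$ we have $\log|K|\le n\log\cosh(4\beta)\le8n\beta^2$. The maximum principle on $\{0<\tilde g<4\beta\}$ gives
$$\log|K|\le\Big(1-\frac{\tilde g}{4\beta}\Big)\log\|K\|_I+\frac{\tilde g}{4\beta}\,8n\beta^2.$$
Evaluate this at a point of $\mathbb T$ where $|K|=1$. Since $\|K\|_I\le1$ and $\tilde g\le2\beta$ there, we get $0\le\frac12\log\|K\|_I+4n\beta^2$. Thus $\Lambda(b)\le8\beta^2$.

For the lower bound we use a Chebyshev kernel, in the spirit of Dolph (1946). Put
$$J(z)=1+\frac{2(2-z-1/z)}{b+1/b-2},\qquad K(z)=\frac{T_m(J(z))}{\cosh(2m\beta)},$$
where $T_m$ is the Chebyshev polynomial of degree $m$. We have $J^{-1}([-1,1])=I$ and $J(\mathbb T)=[1,\cosh2\beta]$. Hence $\|K\|_{\mathbb T}=1$ and $\|K\|_I=1/\cosh(2m\beta)$.

The functions $g_{[-1,1]}\circ J$ and $\tilde g$ both vanish on $I$ and have the same logarithmic poles at $0$ and $\infty$. They are harmonic elsewhere, so they are equal. Therefore $|T_m\circ J|\le\cosh(m\tilde g)$. For $|z|\ge1$, (7) gives
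$$\log|K(z)|\le m(\tilde g(z)-2\beta)_+\le m(g(z)-\beta)_+ .$$

Put $\gamma=\min\{1,\beta/\log2\}$. Since $a^{-2}\log\cosh a$ decreases on $(0,\infty)$, every $a\ge0$ satisfies
$$\log\cosh a\ge\gamma^2\log\cosh(a/\gamma)\ge\gamma a-\gamma^2\log2\ge\gamma(a-\beta).$$
So $|K|\le\omega^{m/\gamma}$ for $|z|\ge1$. As $K(1/z)=K(z)$, it follows that $K$ is admissible of order $m/\gamma$. Letting $m\to\infty$ gives $\Lambda(b)\ge2\beta\gamma$. Finally, $\beta\ge\log2$ exactly when $b\le9$. ∎

### A.3 The bias lower bounds

**Proof of Theorem 4.** Take $E$ from (3), and put $\epsilon=\|E\|_I$ and $M=\|E\|_{\mathbb T}$. Invariance gives $\hat\pi(x_1)A(r)=\hat\pi(x_2)B(1/r)$, while $\pi(x_1)=1/(1+r)$. Hence
$$E(r)=(1+r)\{\pi(x_1)-\hat\pi(x_1)\}\{A(r)+B(1/r)\}.$$
By density and continuity, $\epsilon\le4b\Delta$.

Write $E(z)=\sum_{j=1-N}^Nd_jz^j$. Parseval's identity and the Cauchy–Schwarz inequality give $\sum_j|d_j|\le\sqrt{2N}M$. Since $zB(1/z)$ has no exponent above $1$,
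$$A(z)=\ell(z)+\sum_{j\ge2}d_jz^j$$
for an affine function $\ell$. For $r\le1$, bound this sum term by term. For $r\ge1$, write it as $E(r)-\sum_{j\le1}d_jr^j$. In both cases,
$$|A(r)-\ell(r)|\le\epsilon_1:=\epsilon+b\sqrt{2N}M\qquad(r\in I).$$

Now $A(b)\le1=A_{\rm ex}(b)$ and $A(1/b)\le B(b)/b+\epsilon\le A_{\rm ex}(1/b)+\epsilon$. Both $\ell$ and $A_{\rm ex}$ are affine, so $\ell\le A_{\rm ex}+\epsilon+\epsilon_1$ on $I$. Consequently,
$$\Gamma\le\epsilon+2\epsilon_1\le3\|E\|_I+3b\sqrt N\,\|E\|_{\mathbb T}. \tag{12}$$
By (7) and (8), $M\le e^{2\beta N}\epsilon$. Therefore
$$\Gamma\le6b\sqrt Ne^{2\beta N}\|E\|_I, \tag{13}$$
which proves (i).

For (ii), suppose that $\Delta_N\le e^{-\lambda N}$ along a subsequence, with $\lambda>\Lambda(b)$. Then (12) gives $M\ge e^{-o(N)}$. By (1) and (6),
$$|E(z)|\le(1+|z|)\Omega(z)^N\le2b\,\Omega(z)^{N+1}.$$
Also $\|E/M\|_I\le e^{-\lambda N+o(N)}$. Lemma 10 shows that $E/M$ is admissible of order $N+o(N)$. Then (2) gives $\Lambda(b)\ge\lambda$, a contradiction. ∎

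**Proof of Corollary 5.** Let $\Delta$ be the worst-case bias, and let $a$ be the proportion of configurations with $s=1$. A birth at $\theta$ has ratio
$$r_\theta(a)=\{ae^\theta+(1-a)e^{-\theta}\}^{-1}\in I_\theta=[e^{-\theta},e^\theta].$$
Let $E_\theta$ be the polynomial (3) for this birth and its reverse.

On the second model, $\pi\hat{\mathcal P}-\pi$ has density $\pi(x_1)\upsilon(x_1,\theta)E_\theta(r_\theta(a))$, and the first two factors are bounded below. Also $\|\pi\hat{\mathcal P}-\pi\|\le2\Delta$. Thus $\int|E_\theta(r_\theta(a))|\,d\theta\le C\Delta$, for all $a\in[0,1]$ by continuity. Since $r_\theta$ has bounded derivative, integrating over $a$ gives
$$\int\int_{I_\theta}|E_\theta(r)|\,dr\,d\theta\le C\Delta.$$

Apply (6) and (8) with $e^\theta$ in place of $b$. Within distance $1/(2bN^2)$ of $I_\theta$ they give $\tilde g\le C/N$, and so $|E_\theta|\le C\|E_\theta\|_{I_\theta}$. Cauchy's estimate gives $\|E_\theta'\|_{I_\theta}\le CN^2\|E_\theta\|_{I_\theta}$. Hence $\|E_\theta\|_{I_\theta}\le CN^2\int_{I_\theta}|E_\theta|$.

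Now apply (13) for each $\theta$, use $\beta(e^\theta)\le\beta(b_0)$, and integrate. ∎

### A.4 The matching construction

**Proof of Theorem 6.** We approximate the ideal acceptance function by a rational function with one pole on $\mathbb T$. We then convolve it with a nearly extremal kernel for (2). The expansions of the convolution at zero and at infinity give the forward and reverse rules.

*Step 1: the kernel.* Fix $\lambda'\in(\lambda,\Lambda(b))$. Choose $K_1$ admissible of order $n_1$ with $\|K_1\|_I<e^{-\lambda'n_1}$. Choose $\zeta\in\mathbb T$ with $|K_1(\zeta)|=1$, and note that $\zeta\notin I$. Put
$$H(z)=\Big\{K_1(z)\overline{K_1(1/\bar z)}\Big\}^{j}\ \frac{2+z/\zeta+\zeta/z}{4}.$$
The last factor has modulus at most $b\,\Omega(z)$. Moreover,
$$H(\zeta)=1,\qquad0\le H(\zeta e^{i\phi})\le\cos^2(\phi/2)\le e^{-\phi^2/4}\quad(|\phi|\le\pi).$$
By Lemma 10, we can fix $j$ so large that $H$ is admissible of some order $n$ with $\|H\|_I<e^{-\lambda'n}$.

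By continuity, choose $\gamma\in(0,1)$ and $d>0$ such that $|H|\le e^{-\lambda'n/\gamma}$ on the closed $d$-neighbourhood $U$ of $I$. Take $d$ small enough that the closed $2d$-neighbourhood $U'$ avoids $0$ and $\zeta$.

Put $m=\lfloor\gamma N/n\rfloor$, and let $K$ be $H^m$ divided by its mean on $\mathbb T$. That mean is at least $1/(C\sqrt N)$, because $H(\zeta e^{i\phi})\ge1-C\phi^2$. So $K$ has mean one on $\mathbb T$, has exponents in $[-\gamma N,\gamma N]$, and satisfies
$$0\le K(\zeta e^{i\phi})\le C\sqrt Ne^{-m\phi^2/4},\qquad|K|\le C\sqrt N\,\Omega^{\gamma N},\qquad\|K\|_U\le C\sqrt Ne^{-\lambda'N}. \tag{14}$$

*Step 2: the rational function.* Fix $c\in I$. The function $h(u)=\min(1,cu)$ is $b$-Lipschitz on $\mathbb R$. For $a>0$, define the entire function
$$G_0(v)=\sqrt{a/\pi}\int_{\mathbb R}h(s)e^{-a(v-s)^2}ds.$$
The Gaussian factor integrates to one for every complex $v$. Hence, for $u\in I$,
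$$|G_0(v)-h(u)|\le be^{a(\operatorname{Im}v)^2}\big(|\operatorname{Re}v-u|+a^{-1/2}\big)\le2ba^{-1/2}e^{2a|v-u|^2}.$$

Apply (F2) to the images of $U$ and of the interior of $U'$ under $v\mapsto1/(v-\zeta)$. This gives a polynomial $G$ of degree at most $k$ in $1/(v-\zeta)$, with $\|G-G_0\|_U\le C\vartheta^k\|G_0\|_{U'}$.

Take $a=a_0k$, where $a_0\in(0,1/2]$ is fixed. Then $\|G_0\|_{U'}\le Ce^{8d^2a_0k}$, so the approximation error decays exponentially in $k$ if $a_0$ is small enough. With such a choice,
$$|G(v)-h(u)|\le Ck^{-1/2}e^{k|v-u|^2}\qquad(v\in U,\ u\in I). \tag{15}$$
In particular $\|G\|_U\le C^k$. By (F1), for each $\tau>0$ there is a constant $D_\tau>1$ such that
$$|G(v)|\le D_\tau^k\qquad(|v-\zeta|\ge\tau/2). \tag{16}$$
All constants are uniform in $k\ge1$ and $c\in I$, and $G$ depends continuously on $c$.

*Step 3: the two polynomials.* For $z\ne0$, consider
$$\frac1{2\pi i}\oint_{|v|=R}G(\zeta z/v)K(v)\frac{dv}{v}. \tag{17}$$
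For $R>|z|$, expand $G$ at zero. The integral is then a polynomial $A(z)$ of degree at most $\gamma N$. For $R<|z|$, expand $G$ at infinity. The integral is then a polynomial $A^*(z)$ in $1/z$, also of degree at most $\gamma N$. Define
$$B(s)=sA^*(1/s)/c,$$
so that $A^*(z)=czB(1/z)$. For large $N$, both $A$ and $B$ have degree at most $N$.

Put $t=d/(b+2)$, which is less than $1/2$. If $u\in I$, $|z-u|\le t$ and $|v-z|\le t|z|$, then $v\in U$. For $\tau\in(0,t]$, let $V$ be the disc $\{|v-z|<\tau|z|\}$. Outside $V$ we have $|\zeta z/v-\zeta|\ge\tau/2$, so (16) applies to the integrand.

The only finite poles of the integrand are $0$ and $z$. Thus $A(z)-A^*(z)$ is its integral over $\partial V$. For $z=r\in I$, this circle lies in $U$, and (14) gives
$$|A(r)-crB(1/r)|\le C\sqrt ND_\tau^ke^{-\lambda'N}. \tag{18}$$

*Step 4: global and local bounds.* Let $\mathbb D$ be the unit disc. By the residue theorem, $A(z)$ is obtained by taking (17) over the boundary of $\mathbb D\cup V$, and $A^*(z)$ by taking it over the boundary of $\mathbb D\setminus V$. Each boundary consists of $\mathbb T\setminus V$ and a possibly empty part of $\partial V$. That part lies in $\{|v|\ge1\}$ for $A$, and in $\{|v|\le1\}$ for $A^*$.

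The part on $\mathbb T$ contributes at most $D_\tau^k$, since $K$ is nonnegative there with mean one. On $\partial V$ we have $|v-z|=\tau|z|$ and $|1/v-1/z|\le2\tau/|z|$. With $C_b=4b/(b-1/b)$, (6) gives $\omega(v)\le e^{C_b\tau}\omega(z)$ and $\omega(1/v)\le e^{C_b\tau}\omega(1/z)$. By (14),
$$\max\{|A(z)|,\ |A^*(1/z)|\}\le C\sqrt ND_\tau^ke^{C_b\tau N}\omega(z)^{\gamma N}. \tag{19}$$

Now let $u\in I$ and $|z-u|\le t$, and let $F$ be either $A$ or $A^*$. Then the closure of $V$ lies in $U$. Using (14) on $\partial V$ and on $\mathbb T\cap V$,
$$F(z)-h(u)=\frac1{2\pi}\int_{\zeta e^{i\phi}\notin V}\{G(ze^{-i\phi})-h(u)\}K(\zeta e^{i\phi})\,d\phi+O\big(\sqrt ND_\tau^ke^{-\lambda'N}\big).$$
The range $t<|\phi|\le\pi$ contributes $O(\sqrt ND_\tau^ke^{-mt^2/4})$. For $|\phi|\le t$, we have $ze^{-i\phi}\in U$ and $|ze^{-i\phi}-u|\le|z-u|+b|\phi|$. By (14) and (15), this range contributes at most
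$$Ck^{-1/2}e^{2k|z-u|^2}\sqrt N\int_{-t}^te^{(2b^2k-m/4)\phi^2}d\phi.$$
If $16b^2k\le m$, the last integral is $O(N^{-1/2})$. In that case,
$$|F(z)-h(u)|\le Ck^{-1/2}e^{2k|z-u|^2}+C\sqrt ND_\tau^k\big(e^{-\lambda'N}+e^{-mt^2/4}\big). \tag{20}$$

*Step 5: choice of constants.* Put $t'=t/(2b^2)$, and take $\kappa_0$ from Lemma 11 for $\gamma$ and $t'$. First fix $\tau\in(0,t]$ with $C_b\tau\le\kappa_0/3$. Then set $k=\lfloor\kappa N\rfloor$, where $\kappa>0$ is so small that
$$\kappa\log D_\tau<\min\Big\{\frac{\kappa_0}3,\ \lambda'-\lambda,\ \frac{\gamma t^2}{4n}\Big\},\qquad32b^2\kappa\le\frac\gamma n,\qquad8b^4\kappa\le\kappa_0.$$
For large $N$ we have $16b^2k\le m$. The right side of (18) is at most $Ce^{-\lambda N}$, and the last term of (20) is exponentially small. By (19) and (20), $A$ satisfies (9) and (10).

By (6) and (19), $B$ also satisfies (10). To check (9), let $u\in I$ and $|s-u|\le t'$. Then $|1/s-1/u|\le2b^2|s-u|\le t$, and
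$$B(s)-\min(1,u/c)=\frac sc\{A^*(1/s)-h(1/u)\}+\frac{s-u}{c}h(1/u).$$
Use (20) for the first term, and $|s-u|\le k^{-1/2}e^{k|s-u|^2}$ for the second. This proves (9) for $B$, with target $\min(1,u/c)$.

Write $A_c,B_c$ to show the dependence on $c$. Lemma 11 gives, uniformly in $c\in I$ and $w\in I^N$,
$$|A_c^\sharp(w)-\min(1,c\bar w)|\le C_1N^{-1/2},\qquad|B_c^\sharp(w)-\min(1,\bar w/c)|\le C_1N^{-1/2}.$$

*Step 6: the rule.* For $c\in I$, take real parts of coefficients and set
$$P_c=\frac{\operatorname{Re}(A_c+B_{1/c})}{2(1+C_1N^{-1/2})}.$$
Since $b^{-2}\le\min(1,c\bar w)\le1$, (4) holds for large $N$. Applying (18) at $(c,r)$ and at $(1/c,1/r)$ gives (5).

For $c>b$ take $P_c=1$, and for $c<1/b$ take $P_c(r)=cr$. These satisfy (4) and (5) with zero error.

Finally, taking all weights equal to $r$ in (4) gives $|P_c(r)-\min(1,cr)|\le CN^{-1/2}$. This bounds $\delta$, and (5) bounds $\varepsilon$. Lemma 1 completes the proof. ∎

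### A.5 The remaining results

**Proof of Proposition 7.** Let $\ell$ be the log ratio of the multiplicities of $s=1$ and $s=-1$. A draw at $\theta$ is a Bernoulli variable with log odds $\ell+2\theta$. The ratio
$$r(\ell)=\frac{1+e^\ell}{1/b+be^\ell}$$
has a negative derivative and equals $1$ at $\ell_0=-\log b$.

Condition on the internal randomness of the rule. The log probability of any sequence of at most $N$ outcomes has second derivative at least $-N/4$ in $\ell$. With $t=N^{-1/2}$, its probability therefore satisfies $p_{\ell_0+t}^2\le e^{1/4}p_{\ell_0}p_{\ell_0+2t}$. By the Cauchy–Schwarz inequality, the forward rejection probability $R$ satisfies
$$R(\ell_0+t)^2\le e^{1/4}R(\ell_0)R(\ell_0+2t).$$

Put $\delta^*=\sup_{\mathcal E_b}\delta$. By density and continuity, $|R-(1-r)_+|\le\delta^*$ for all $\ell$. So there are $c_1,c_2>0$, depending only on $b$, such that
$$(c_1t-\delta^*)_+^2\le e^{1/4}\delta^*(c_2t+\delta^*).$$
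This forces $\delta^*\ge t/C$. ∎

**Proof of Proposition 8.** Suppose that the tail bound holds for some $\beta'>\beta$. Rejecting whenever $T>N$ gives $N$-draw rules, with polynomials $A_N,B_N,E_N$ as in (1) and (3). The differences $A_{N+1}-A_N$ and $B_{N+1}-B_N$ are $O(e^{-\beta'N})$ on $I$.

By (F1), $E_N$ converges geometrically on compact subsets of
$$\{z\ne0:\ g(z)<\beta',\ g(1/z)<\beta'\}.$$
By (7), this open set contains the connected set $I\cup\mathbb T$. The limit is holomorphic and vanishes on $I$, by detailed balance. It therefore vanishes on $\mathbb T$.

Thus $\|E_N\|_I\to0$ and $\sqrt N\|E_N\|_{\mathbb T}\to0$. Since $A_N$ converges uniformly to the acceptance probability of the original rule, (12) shows that its gain is not positive. This is a contradiction. ∎

**Proof of Corollary 9.** Put $a=f_{x'}(W)$ and $a'=f_x(W)$. Both are at least $1-\eta$. Since $\hat\rho=\rho f_x/f_{x'}$, its conditional mean on $W$ is $r_W=\rho a'/a\in I$. The conditional mean for the reverse move is $1/r_W$.

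Let $\nu$ and $\nu'$ be the probabilities, in the two directions, that fewer than $N$ of $2N$ draws lie in $W$. A union bound gives $\nu,\nu'\le(4\eta)^N$. Put $S=\sum_{y\notin W}\min\{f_{x'}(y),\rho f_x(y)\}$. Then
$$\hat\alpha(x,x')=S+a(1-\nu)P_1(r_W),\qquad\rho\,\hat\alpha(x',x)=S+a(1-\nu')\,r_WP_1(1/r_W).$$
Subtracting and using (5) gives the bound on $\varepsilon$.

Since $0\le S\le\min\{1-a,\rho(1-a')\}$ and $a\min(1,r_W)=\min(a,\rho a')$, we have
$$(1-\eta)\min(1,\rho)\le S+a\min(1,r_W)\le\min(1,\rho).$$
Together with (4), this gives the bound on $\delta$. ∎
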